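\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Tr{\mathop{\rm Tr}}
\def\la{\langle\!\langle}
\def\ra{\rangle\!\rangle}
\begin{document}

\centerline{\bf THE COLORING MODEL AS A PROPER INTEGRAL:}
\centerline{\bf GENUS EXPANSION AND THE EXACT RANGE OF CUT-OFFS}
\vspace*{0.8cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the normal matrix integral over a disc of radius $R$ with the complex weight $\exp N[V(w)+\tilde V(\bar w)-|w|^2/t]$. Here $e^{NV}$ and $e^{N\tilde V}$ are reciprocals of two unrelated polynomials, with finitely many fixed positive zeros whose multiplicities are proportional to $N$. The coloring model of random triangulations, with integer charges, is the simplest case. For every $t>0$ below the critical point we determine a nonempty open interval of radii for which the integral reproduces the formal two-matrix model to all orders in the genus. Outside the closure of this interval the integral is exponentially too small or too large. For the coloring model we also show that the positivity constraint of Balaska and R\"uhl holds exactly up to the critical point.
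\end{abstract}

\section{THE MODEL}

Di Francesco, Eynard and Guitter \cite{DEG} count triangulations with three-colored vertices by means of a two-matrix integral with potential $p\log(1-M_1)+q\log(1-M_2)+M_1M_2/t$. This integral is only a power series in $t$, divergent for $p,q>0$. Balaska and R\"uhl \cite{BR} observed that its Gaussian rule is an integration over the complex plane, and proposed a normal matrix model with eigenvalues confined to a disc. They also found a constraint for the positivity of the large $N$ density, and questioned the solution of \cite{DEG}. It was left open whether the proper integral counts triangulations as $N\to\infty$, and for which discs. Their unit disc cannot be used for $p,q>0$, since the singularity at $w=1$ is not integrable at large $N$.

We answer this question for a larger class of models. Let
\begin{equation}\label{V}
V(x)=-\sum_i p_i\log(1-a_ix),\qquad \tilde V(y)=-\sum_j q_j\log(1-b_jy)
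\end{equation}
be finite sums with $0<a_i,b_j\le1$ and $a_1=b_1=1$. The numbers $z,p_i,q_j$ are fixed positive rationals, and $N\to\infty$ through values for which
\begin{equation}\label{int}
n=zN,\quad Np_i,\quad Nq_j\quad\mbox{are integers.}
\end{equation}
For $0<R<1$ put
\begin{equation}\label{Z}
Z_N(t,R)=C_N\int_{|w_k|\le R}|\Delta(w)|^2\prod_{k=1}^n e^{N[V(w_k)+\tilde V(\bar w_k)-|w_k|^2/t]}\,d^2w_k ,
\end{equation}
where $\Delta$ is the Vandermonde determinant and $C_N$ normalizes the Gaussian integral over $\mathbb C^n$. The formal model is obtained by expanding in $V,\tilde V$ and integrating each term over $\mathbb C^n$. Its logarithm is $\sum_gN^{2-2g}F_g(t)$, where $F_g$ counts connected maps of genus $g$ with properly two-colored vertices. An edge has weight $t$, a face has weight $z$, and a vertex of degree $k$ has weight $\sum p_ia_i^k$ or $\sum q_jb_j^k$ according to its color. The model of \cite{DEG,BR} has one term in each sum of (\ref{V}). Let $t_c$ be the radius of convergence of $F_0$.

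\begin{thm}
Assume (\ref{V}), (\ref{int}) and $0<t<t_c$. Then $Z_N>0$ and all the series $F_g(t)$ converge. There are radii $0<R_-(t)<R_+(t)<1$, given by (\ref{Rpm}), with the following properties.
\begin{enumerate}
\item[(i)] If $R_-<R<R_+$, then for every $g_0\ge0$
\[
\log Z_N(t,R)=\sum_{g=0}^{g_0}N^{2-2g}F_g(t)+O(N^{-2g_0}).
\]
\item[(ii)] If $R<R_-$, then $\log Z_N\le N^2F_0-cN$ for some $c>0$ and large $N$.
\item[(iii)] If $R_+<R<1$, then $\log Z_N\ge N^2F_0+cN$ for some $c>0$ and large $N$.
\end{enumerate}
\end{thm}

We do not treat $t=t_c$, $R=R_\pm$, or charges violating (\ref{int}).

The term by term relation between two-matrix and complex or normal models is well known \cite{EP,OS}. The rigorous large $N$ results for normal models closest to ours concern real weights. Elbau and Felder \cite{EF} treat a cut-off at small couplings, to leading order. Expansions of the free energy are known for a repulsive point charge \cite{BSY} and for radial potentials with a wall \cite{AFLS}. For $V\ne\tilde V$ the integrand of (\ref{Z}) has a phase of order $N^2$, and there is no planar equilibrium problem to start from.

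Our method is to couple the character expansion to a Wishart matrix. This gives a positive measure in which the cut-off acts on a partition. Total positivity then lets us move the cut-off to the matrix by estimating a single eigenvalue. Positive character expansions were used for leading asymptotics in \cite{GMa}. Our use of loop equations follows \cite{GMS,BG}, with positivity of coefficients replacing small coupling.

\section{A POSITIVE REPRESENTATION}

Let ${\bf a}$ be the list in which each $a_i$ occurs $Np_i$ times, and define ${\bf b}$ likewise. Put $\beta=R^2/t$ and
\[
\chi(h)=\frac{\gamma(h+1,N\beta)}{h!}=\Pr\big({\rm Poisson}(N\beta)>h\big),\qquad \chi_\lambda=\prod_{i=1}^n\chi(h_i),
\]
where $\gamma$ is the incomplete gamma function and $h_i=\lambda_i+n-i$. Expand both potentials in Schur functions by the Cauchy identity. Since monomials are orthogonal on the disc,
\[
Z_N=\sum_{\lambda}s_\lambda({\bf a})s_\lambda({\bf b})\,\chi_\lambda\prod_{(i,k)\in\lambda}\frac{t(n+k-i)}{N}>0,
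\]
summed over partitions with at most $n$ rows. The formal model has $\chi=1$.

Put $\theta_j=tb_j$. Let $X_j$ be independent $n\times Nq_j$ matrices of independent complex Gaussian entries with variance $\theta_j/N$. Let $A_j=X_jX_j^\dagger$, and let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $A=\sum A_j$. By \cite{HSS}, $\E\,s_\lambda(A)=s_\lambda({\bf b})\prod t(n+k-i)/N$. Hence
\begin{equation}\label{rep}
Z_N=\E\,\Lambda_\beta(\xi),\qquad \Lambda_\beta(\xi)=\sum_\lambda s_\lambda({\bf a})s_\lambda(\xi)\chi_\lambda .
\end{equation}
The function $\Lambda_\beta$ increases with $\beta$, and $\Lambda_\beta\le e^{N\Tr V(A)}$ if $\xi_1<1$. The formal model is the expansion of $\E\,e^{N\Tr V(A)}$ in $t$.

Let $n'=N\sum q_j$ and $m=\min(n,n')$. Let $\pi_{jk}$ be the $k$-th diagonal entry of $A_j$ in the eigenbasis of $A$. It equals $\xi_k$ times the squared length of the $j$-th block of the $k$-th right singular vector of $(X_1,X_2,\dots)$. The $m$ nonzero eigenvalues and these vectors have a density proportional to
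\begin{equation}\label{dens}
\Delta(\xi_1,\dots,\xi_m)^2\prod_{k\le m}\xi_k^{|n-n'|}\exp\Big(-N\sum_j\pi_{jk}/\theta_j\Big)
\end{equation}
with respect to Lebesgue and Haar measure. By the confluent Itzykson--Zuber formula, integrating out the vectors leaves an expression $\Delta(\xi)\det[g_i(\xi_k)]$. Both $\Delta\, e^{N\Tr V(A)}$ and $\Delta\,\Lambda_\beta$ have the form $\det[f_i(\xi_k)]$, the latter by the Jacobi--Trudi and Cauchy--Binet formulas. The next lemma therefore applies to both weights.

\begin{lem}\label{TN}
Consider a weight $\det[f_i(\xi_k)]\det[g_i(\xi_k)]$ on $\xi_1>\dots>\xi_m>0$, with continuous $f_i,g_i$ and both determinants positive. Let $M(\ell)<\infty$ be the mass of $\{\xi_1\le\ell\}$. For $\xi>\ell$ let $\varrho_\ell(\xi)$ be the density of $\{\xi_1=\xi,\ \xi_2\le\ell\}$. Then
\begin{equation}\label{one}
M'(\xi)/M(\xi)\le\varrho_\ell(\xi)/M(\ell).
\end{equation}
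Moreover, given $\xi_1\le L$, the number of points above $\ell$ has variance at most $m$.
\end{lem}

\begin{proof}
Let $B_{ij}=\int_0^\ell f_ig_j$ and $K(\xi,\xi')=\sum g_j(\xi')(B^{-1})_{ji}f_i(\xi)$. For decreasing $k$-tuples $\xi,\xi'$ above $\ell$, the Andr\'eief identity gives
\[
\det[K(\xi_a,\xi'_b)]=\frac1{M(\ell)}\int_{\ell>\eta_1>\dots>\eta_{m-k}>0}\det f(\xi,\eta)\,\det g(\xi',\eta)\,d\eta\ \ge0 .
\]
So $K$ is totally nonnegative above $\ell$. Also $M(\ell)\det[K(\xi_a,\xi_b)]$ is the weight of having exactly the points $\xi_a$ there.

A totally nonnegative matrix has real nonnegative eigenvalues, and its determinant is at most its first diagonal entry times the complementary minor \cite{An}. The second fact gives $M'(\xi)\le K(\xi,\xi)M(\xi)$, which is (\ref{one}). The first, applied to Riemann sums, shows that the polynomial $\det(1+sK)_{L^2(\ell,L)}$ has only negative zeros. The number of points in $(\ell,L)$ is thus a sum of at most $m$ independent Bernoulli variables.
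\end{proof}

We also need the loop equations. For a smooth function $f$ put $\mathcal D_{j,f}=\sum_{a,b}(f(A)X_j)_{ab}\,\partial/\partial(X_j)_{ab}$, so that $\mathcal D_{j,f}\xi_k=f(\xi_k)\pi_{jk}$. Gaussian integration by parts gives
\begin{equation}\label{SD}
\E\Big[\Psi\Big(\sum_kf(\xi_k)\Big(Nq_j-\frac{N\pi_{jk}}{\theta_j}\Big)+\sum_{k,l}\frac{f(\xi_k)-f(\xi_l)}{\xi_k-\xi_l}\pi_{jk}\Big)+\mathcal D_{j,f}\Psi\Big]=0,
\end{equation}
where $k,l\le n$ and the quotient is $f'(\xi_k)$ at equal arguments.

\section{THE PLANAR EQUATION}

Introduce the resolvents
\[
\hat u_j(x)=\frac{\Tr A_j(x-A)^{-1}}{Nq_j}=\sum_{k\ge0}\frac{\hat u_{j,k}}{x^{k+1}},\qquad
\hat W(x)=\frac{\Tr(x-A)^{-1}}N=\sum_{k\ge0}\frac{\hat W_k}{x^{k+1}} .
\]
In the formal model their $k$-th cumulants are $O(N^{2-2k})$ at each order in $t$, by Wick's theorem. By (\ref{SD}) their limits $u_j,W$ satisfy
\begin{equation}\label{pl}
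u_j=\mathcal F_j(u):=\theta_j\big[Y(1+u_j)\big]_-,\qquad Y=V'+W,\qquad xW=z+\sum_jq_ju_j ,
\end{equation}
where $[\cdot]_-$ keeps the negative powers of $x$. This determines $u_j$ as a series in $t$ with nonnegative coefficients. Writing $V'=\sum v_lx^l$, we have
\begin{equation}\label{F0}
tF_0'(t)=\sum_lv_lW_{l+1}.
\end{equation}
Let $x_+=\limsup W_k^{1/k}$. On $(x_+,1)$ define
\[
h(x)=xY(x),\qquad \sigma(x)=\frac1x\sum_j\frac{q_j\theta_j(1+u_j(x))}{1-\theta_jY(x)},
\]
with $\sigma=\infty$ where $tY\ge1$. Both are Laurent series with nonnegative coefficients, hence strictly convex in $\log x$ where finite.

\begin{lem}\label{planar}
For $0<t<t_c$ there are points $0<x_+<x_0<x_*<1$ such that $\sigma<1$ on $(x_+,x_*)$ and $\sigma>1$ on $(x_*,1)$. The function $h$ decreases on $(x_+,x_0)$ and increases to $\infty$ on $(x_0,1)$.
\end{lem}

\begin{proof}
As $v_l\ge p_1$, (\ref{F0}) gives $x_+\le1$ for $t<t_c$. Since $W_k$ is divisible by $t^k$, the ratio $x_+/t$ is nondecreasing. So $x_+$ is strictly increasing and less than $1$. It is positive because $u_{j,k}\ge\theta_jq_ju_{j,k-1}$.

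Equation (\ref{pl}) reads
\begin{equation}\label{WH}
(1-\theta_jY)(1+u_j)=1-\theta_jP_j,\qquad P_j(x)=\sum_i\frac{p_ia_i(1+u_j(1/a_i))}{1-a_ix}.
\end{equation}
Thus $\mathcal E(x,Y(x))=0$, where
\[
\mathcal E(x,y)=xy-xV'(x)-z+\sum_jq_j\Big(1-\frac{1-\theta_jP_j(x)}{1-\theta_jy}\Big).
\]
Hence $Y$ is algebraic and bounded near $x_+$. It is singular there by Pringsheim's theorem. With $\vartheta=-x\,d/dx$, there is therefore a least $k\ge1$ such that $\vartheta^kW\to+\infty$ as $x\downarrow x_+$. By positivity of the coefficients, the lower derivatives of all $u_j$ are bounded. Consequently
\[
(1-\theta_jY)\vartheta^ku_j=\theta_j(1+u_j)\vartheta^kW+O(1),\qquad x\vartheta^kW=\sum_jq_j\vartheta^ku_j+O(1).
\]
As $\vartheta^ku_j\ge0$, these relations give $\theta_jY(x_+)<1$ and $\sigma(x_+)=1$.

Applying this at some $t'\in(t,t_c)$, we get $\sigma_t(x_+(t'))\le t/t'<1$. Since $\sigma=\infty$ near $1$, convexity yields $x_*$. It also gives $1-\sigma(x)\ge c(x-x_+)$ near $x_+$.

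Now $\mathcal E_y(x,Y)=x(1-\sigma)$ and $\mathcal E_{yy}(x,Y)<0$. So near $x_+$ the function $Y$ solves a quadratic equation with analytic coefficients, whose discriminant is comparable to $(1-\sigma)^2$. The discriminant vanishes to odd order, because $Y$ is singular, and to order at most two. The order is therefore one, and $h'(x_+)=-\infty$. On the other hand $\sigma$ increases at $x_*$ while $(1+u_j)/x$ decreases. This forces $Y'(x_*)>0$ and $h'(x_*)>0$. The minimum $x_0$ of $h$ lies in between.
\end{proof}

We can now define the two radii. For $\xi>x_+$ let $y(\xi)<1/t$ be the solution of
\begin{equation}\label{y}
\sum_j\frac{q_j\theta_j(1+u_j(\xi))}{1-\theta_jy(\xi)}=\xi .
\end{equation}
It increases to $1/t$. By Lemma \ref{planar}, $y>Y$ on $(x_+,x_*)$ and $y<Y$ on $(x_*,1)$.

Put $\beta_-=h(x_0)$. For $\beta>\beta_-$ let $r\in(x_0,1)$ solve $h(r)=\beta$. Let $\Omega$ be a primitive of $Y$, normalized in (\ref{Om}) below. Set $\Omega_\beta(\xi)=\Omega(\xi)$ for $\xi\le r$, and
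\begin{equation}\label{Ob}
\Omega_\beta(\xi)=\Omega(x)+\beta(\xi/x-1)\quad\mbox{for }\xi>r,\quad\mbox{where } xh(x)=\beta\xi,\ \ r<x<1 .
\end{equation}
For $\xi>r$ we have $\Omega_\beta'=\beta/x$ and $\partial_\beta\Omega_\beta=\xi/x-1>0$. The function
\[
I_\beta(\xi)=\int_{x_+}^\xi(y-\Omega'_\beta)
\]
will be the cost of moving one eigenvalue of $A$ to $\xi$. We define
\begin{equation}\label{Rpm}
R_\pm^2=t\beta_\pm,\qquad \beta_-=\min_{x_+<x<1}xY(x),\qquad \beta_+=\sup\{\beta:\ I_\beta>0\mbox{ on }(x_+,\infty)\}.
\end{equation}

If $r<x_*$, then $y>\Omega_\beta'$ everywhere, because beyond $r$ the first increases and the second decreases. Hence $\beta_+>\beta_-$. From $y\le1/t-q_1/\xi$ and $\Omega_\beta'\ge\beta$ for $\xi>r$ we get $I_{1/t}(\xi)\to-\infty$. By continuity in $\beta$, $\beta_+<1/t$. Thus $0<R_-<R_+<1$.

Finally, for $\beta>\beta_+$ there is a $\xi>r$ with $I_\beta(\xi)<0$. Indeed, for $\beta'\in(\beta_+,\beta)$ we have $I_{\beta'}(\xi)\le0$ at some point. If this point is beyond $r(\beta')$, then $I_\beta(\xi)<0$ by strict monotonicity. If it is not beyond $r(\beta)$, it exceeds $x_*$, and $I_\beta$ strictly decreases from there to a little past $r(\beta)$.

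\section{THE WISHART MATRIX BEHIND A WALL}

For $x_+<L<x_*$ put $H_L=\E[e^{N\Tr V(A)};\,\xi_1\le L]$, and let $\langle\cdot\rangle$ be the associated average. Fix $\rho\in(L,x_*)$. We use the algebra norm $\|\sum c_kx^k\|=\sum|c_k|\rho^k$. A quantity is called \emph{negligible} if it is $O(e^{-KN})$ for every $K$.

In this section the coupling may be lowered to any $t'\in(0,t]$, while $L$, $\rho$ and the function $y$ are kept fixed. This only decreases $u_j$, $Y$ and $\sigma$.

\begin{lem}\label{LLN}
For every $\delta>0$ the event $\|\hat u-u\|>\delta$ has negligible probability under $\langle\cdot\rangle$, uniformly in $t'$.
\end{lem}

\begin{proof}
Put $e=\hat u-u$, $d=\mathcal F(\hat u)-\hat u$ and $\hat Y=V'+\hat W$. Then
\begin{equation}\label{lin}
d=\mathcal T_{\hat Y}e-e,\qquad (\mathcal T_{\hat Y}e)_j=\theta_j\Big[\hat Ye_j+\frac{1+u_j}x\sum_lq_le_l\Big]_- .
\end{equation}
The operator $\mathcal T_{\hat Y}$ preserves nonnegativity of coefficients. In the norm $|e|=\sum q_j\|e_j\|/(1-\theta_jY(\rho))$ we have
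\[
|\mathcal T_Ye|\le|e|-(1-\sigma(\rho))\sum_jq_j\|e_j\| .
\]
So there is a $\delta_0>0$ such that $\mathcal T_{\hat Y}$ is a uniform strict contraction when $\|\hat W-W\|\le\delta_0$. In that case $\|e\|\le C\|d\|$.

With $f(\xi)=\xi^k$, equation (\ref{SD}) becomes
\begin{equation}\label{SDL}
\langle\Psi d_{j,k}\rangle=\frac{\theta_j}{N^2q_j}\Big(L^k\langle\Psi\,\pi_{j1}\delta(\xi_1-L)\rangle-\langle\mathcal D_{j,f}\Psi\rangle\Big).
\end{equation}
The wall term is nonnegative for $\Psi\ge0$, and it cancels in $Ld_{j,k}-d_{j,k+1}$. Since $0\le A_j\le A\le L$, each $\mathcal D_{j,f}d_{j,k'}$ is bounded. Taking $\Psi=e^{-sd_{j,0}}$ and integrating in $s\ge0$ gives $\log\langle e^{-sd_{j,0}}\rangle\le Cs^2/N^2$. The same holds with both signs for $Ld_{j,k}-d_{j,k+1}$. Thus each of the relations
\begin{equation}\label{def}
d_{j,0}\ge0,\qquad d_{j,k+1}=Ld_{j,k}
\end{equation}
holds to any fixed accuracy outside an event of probability $e^{-cN^2}$.

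The $\hat u_j$ are Stieltjes transforms of positive measures of bounded mass on $[0,L]$. Such tuples form a norm compact set. Suppose one of them satisfies (\ref{def}) exactly, and $\|\hat W-W\|\le\delta_0$. Then $e=-(1-\mathcal T_{\hat Y})^{-1}d\le0$ coefficientwise, so $d\le\mathcal F(\hat u)\le u$. As $u_{j,k}=o(L^k)$, this forces $d=0$, and then $e=0$. By compactness,
\begin{equation}\label{gap}
\Pr\big(\|\hat W-W\|\le\delta_0,\ \|e\|>\delta\big)\le e^{-cN^2}.
\end{equation}

By Lemma \ref{TN}, $\hat W_k$ has standard deviation at most $L^k\sqrt n/N$. So $\hat W$ concentrates around its mean. By (\ref{gap}), for large $N$ the quantity $\|\langle\hat W\rangle-W\|$ never equals $\delta_0/2$. It is continuous in $t'$ and tends to $0$ with $t'$, so it stays below $\delta_0/2$. Now (\ref{gap}) gives $e\to0$ in probability.

The argument is unchanged if the weight is multiplied by $e^{KN\hat W_k}$ with $K$ in a bounded real interval. Lemma \ref{TN} still applies, and (\ref{SDL}) only gains a term $O(N^{-1})\langle|\Psi|\rangle$. Integrating in $K$, we find $N^{-1}\log\langle e^{KN(\hat W_k-W_k)}\rangle\to0$ for every real $K$. Hence deviations of each $\hat W_k$ are negligible. By compactness so are deviations of $\hat W$, and (\ref{gap}) finishes the proof.
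\end{proof}

In particular $W$ is the Stieltjes transform of a positive measure $\mu$ of mass $z$, whose support ends at $x_+$. We fix
\begin{equation}\label{Om}
\Omega(x)=V(x)+\int\log(x-\xi)\,d\mu(\xi).
\end{equation}

Next we put the wall at $\ell\in(x_+,x_*)$ and let one eigenvalue pass it. For $\xi>\ell$ define
\[
\la O\ra_\xi=\frac1{H_\ell}\,\E\Big[O\,\delta(\xi_1-\xi)\prod_{k=2}^n\frac{e^{NV(\xi_k)}}{\xi-\xi_k};\ \xi_2\le\ell\Big],\qquad D(\xi)=\la1\ra_\xi .
\]
Let $\check u_j$ be $\hat u_j$ without the contribution of $\xi_1$. Call a configuration \emph{typical} if $\|\check u-u\|\le\delta$, where $\delta>0$ is as small as we wish.

\begin{lem}\label{out}
Locally uniformly in $\xi>\ell$, the atypical configurations contribute negligibly to $D(\xi)$, and
\[
-C(\ell-x_+)-o(1)\le\frac1N\log D(\xi)+\Omega(\ell)+\int_\ell^\xi y\le o(1).
\]
The lower bound is for $t'=t$, with $C$ independent of $\ell$. The upper bound is uniform for $e^{-\sqrt N}\le t'\le t$. Moreover, for $t'=t$ and any $y_1<1/t$, we have $D(\xi)\le e^{N(C'-y_1\xi)}$ for all $\xi$ beyond a fixed point.
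\end{lem}

\begin{proof}
In (\ref{dens}) replace $\xi_1=\xi$ by $\xi'\in[\ell/2,\ell]$, keeping everything else. The exponential factor increases, and $\int\prod_k(\xi'-\xi_k)^2d\xi'\ge e^{-CN}$. The atypical part of $D$ is thus at most $e^{CN}$ times a probability which is negligible by Lemma \ref{LLN}.

Make the same replacement with $\xi=\ell+\varepsilon$ and $\xi'\in[\ell-\varepsilon,\ell]$. The measure $\mu$ has no mass near $\ell$. So for typical configurations Jensen's inequality bounds the loss by $e^{CN\varepsilon+o(N)}$, and
\[
D(\ell+\varepsilon)\le e^{N(-\Omega(\ell)+C\varepsilon+o(1))}.
\]
Conversely, behind the wall $\xi_1>x_+-\varepsilon$ with probability tending to one. Moving $\xi_1$ up to $\ell+\varepsilon$ increases all factors except the exponential in (\ref{dens}). That factor loses at most $e^{CN(\ell-x_++2\varepsilon)}$, with $C=1/\min\theta_j$. This gives the corresponding lower bound at $\ell+\varepsilon$.

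To propagate these bounds, use (\ref{SD}) with $f$ supported above $\ell$ and with $\Psi=1_{\xi_2\le\ell}\prod_{k\ge2}e^{NV(\xi_k)}/(\xi_1-\xi_k)$. For $D_j=\la\pi_{j1}\ra_\xi$ it gives
\[
N^{-1}D_j'=q_j\la1+\check u_j(\xi)\ra_\xi-D_j/\theta_j,\qquad\sum_jD_j=\xi D .
\]
Therefore $S=\sum_j\theta_jD_j/(1-\theta_jy)$ satisfies
\begin{equation}\label{ode}
\frac{S'}N=-yS+\Big\langle\!\!\Big\langle\sum_j\frac{q_j\theta_j(1+\check u_j(\xi))}{1-\theta_jy}-\xi\Big\rangle\!\!\Big\rangle_\xi+O(S/N).
\end{equation}
On compact sets $S$ is comparable to $t'D$. By (\ref{y}), the middle term is $o(1)S$ plus a negligible quantity if $t'=t$, and is bounded above in this way if $t'<t$. Integrating from $\ell+\varepsilon$ and letting $\varepsilon\to0$ proves both inequalities.

For the last claim replace $y$ by the constant $y_1$. Then the last term of (\ref{ode}) is absent. The middle term is negative for large $\xi$, since $\check u_j(\xi)\le C/(\xi-\ell)$.
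\end{proof}

Taking $\ell<L$ in (\ref{one}), we conclude that the wall at $L$ is hardly felt:
\begin{equation}\label{wall}
0\le\partial_L\log H_L\le\exp N\Big(\int_\ell^L(Y-y)+o(1)\Big)\le e^{-cN},\qquad e^{-\sqrt N}\le t'\le t .
\end{equation}

\begin{lem}\label{genus}
Every $F_g(t)$ converges, and $\log H_L=\sum_{g\le g_0}N^{2-2g}F_g(t)+O(N^{-2g_0})$ for every $g_0$.
\end{lem}

\begin{proof}
By (\ref{wall}) the wall term of (\ref{SDL}) is exponentially small. Taking $\Psi=d_{j,k}^{2s-1}$ gives, by induction on $s$, $\langle d_{j,k}^{2s}\rangle\le C_s((k+1)L^k/N)^{2s}$. Since $\|e\|\le C\|d\|$ outside a negligible event, $\langle\|e\|^k\rangle=O(N^{-k})$.

Put $\delta W=\hat W-W$, which is linear in $e$. Let $M_0=1$ and
\[
M_{k+1}=\langle e(x)\,\delta W(x_1)\cdots\delta W(x_k)\rangle=O(N^{-k-1}).
\]
By (\ref{lin}), $d_j=(\mathcal T_Ye-e)_j+\theta_j[e_j\delta W]_-$. For $f(\xi)=(x-\xi)^{-1}$ we have
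\[
\mathcal D_{j,f}\hat W(x')=q_j\,\partial_{x'}\frac{\hat u_j(x)-\hat u_j(x')}{x-x'} .
\]
Take $\Psi=\prod_l\delta W(x_l)$ in (\ref{SDL}) and invert $1-\mathcal T_Y$. The result is a closed hierarchy
\begin{equation}\label{hier}
M_{k+1}=\mathcal A_kM_{k+2}+N^{-2}(\mathcal B_kM_k+\mathcal C_kM_{k-1})+O(e^{-cN}),
\end{equation}
with linear operators independent of $N$ and $\mathcal B_0=\mathcal C_0=0$. They are bounded from any radius in $(L,x_*)$ to any larger one. By domination they are analytic for $|t'|<t$ and continuous for $|t'|\le t$.

Give $M_k$ the degree $k$ and $N^{-2}$ the degree $3$. Each substitution of (\ref{hier}) raises the degree, and a term of degree $s$ is $O(N^{-2s/3})$. Finitely many substitutions therefore expand $M_1$ in powers of $N^{-2}$ to any order. The coefficients are analytic for $|t'|<t$ and continuous up to the boundary.

Since $A$ is proportional to the coupling,
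\[
t'\partial_{t'}\log H_L=N^2\sum_lv_l\langle\hat W_{l+1}\rangle-L\partial_L\log H_L .
\]
This quantity thus has an expansion $\sum N^{2-2g}f_g(t')$. At each order in $t'$ the formal model satisfies (\ref{hier}) without the error term, and also $M_k=O(N^{-k})$. The same substitutions show that the Taylor series of $f_g$ is $t'F_g'(t')$. Its coefficients are nonnegative, so it converges to $f_g$ on $[0,t]$.

Finally integrate from $t'=e^{-\sqrt N}$, where $\log H_L=O(N^2t')$. The factor $\sqrt N$ lost in the integration is absorbed by expanding one order further.
\end{proof}

\section{THE SUM OVER PARTITIONS}

It remains to estimate $\Lambda_\beta$. Fix $L\in(x_+,x_0)$. Let $\eta=(\eta_k)$ be any sequence of lists in $[0,L]$ such that $N^{-1}\sum\delta_{\eta_k}\to\mu$.

\begin{lem}\label{schur}
(a) If $\eta$ has $n$ entries, then $\Lambda_\beta(\eta)\prod e^{-NV(\eta_k)}$ is at least $1-e^{-cN}$ for $\beta>\beta_-$, and at most $e^{-cN}$ for $\beta<\beta_-$.

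(b) If $\eta$ has $n-1$ entries and $\beta>\beta_-$, then
\[
Q(\xi,\eta):=\Lambda_\beta(\xi,\eta)\prod_k(\xi-\eta_k)e^{-NV(\eta_k)}\le e^{N(\Omega_\beta(\xi)+o(1))}
\]
locally uniformly in $\xi>L$, with equality for each $\xi>r$.

(c) For arbitrary $\eta\in[0,L]^{n-1}$ and $L<x<\min(1,\xi)$, we have $Q(\xi,\eta)\le e^{N(V(x)+\beta\xi/x)}$.
\end{lem}

\begin{proof}
Put $\Phi(x)=e^{NV(x)}\prod(1-\eta_k/x)$, so that $N^{-1}x\Phi'/\Phi\to h(x)-z$ on $(L,1)$. In this proof ``likely'' means with probability at least $1-e^{-cN}$.

\emph{Last passage times.} Let $L<x'\le x<1$. Take independent geometric variables $g_{lk}$, where parameter $\omega$ means $\Pr(g=s)=(1-\omega)\omega^s$. The parameter is ${\bf a}_l\eta_k$ for $l,k\ge1$. It is ${\bf a}_lx'$ in the row $k=0$ and $\eta_k/x$ in the column $l=0$, and $g_{00}=0$. Let $G$, $G^{\rm row}$, $G^{\rm col}$ be the largest sums along monotone lattice paths to the far corner, starting from $(1,1)$, $(1,0)$, $(0,1)$ respectively. Put $G^*=\max(G^{\rm row},G^{\rm col})$ and $G^0=\sum_lg_{l0}$. We use two known facts.
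\begin{itemize}
\item By the RSK correspondence \cite{Jo}, $G$ and $G^{\rm row}$ have the laws of $\lambda_1$ under the normalized weights $s_\lambda({\bf a})s_\lambda(\eta)$ and $s_\lambda({\bf a})s_\lambda(x',\eta)$.
\item For $x'=x$, the Burke property \cite{Em} says that $G^*-G^0$ is distributed as a sum of independent geometric variables with parameters $\eta_k/x$.
\end{itemize}
The factor $(x/x')^{G^0}$ tilts the row parameter from $x'$ to $x$. The second fact thus gives the identity of Rains \cite{Ra}, which was used for tail bounds in \cite{EJS}:
\begin{equation}\label{rains}
\E\,(x/x')^{G^*}=\Phi(x)/\Phi(x').
\end{equation}
By Markov's inequality it is likely that $G^*/N\le\bar h-z+\varepsilon$, where $\bar h$ is the mean of $h$ over $[x',x]$ in the variable $\log x$.

Now fix $x>x_0$. Since $G^{\rm col}$ does not depend on $x'$, the choice $x'=x_0$ shows that $G^{\rm col}\le s_0:=\lfloor N(h(x)-z-c_0)\rfloor$ is likely, for some small $c_0>0$. For $x'=x$, both $G^0$ and $G^*-G^0$ are sums of independent variables, so $G^*/N$ is likely to be close to $h(x)-z$. Hence, for every $\varepsilon>0$,
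\begin{equation}\label{row}
|G^{\rm row}/N-h(x)+z|<\varepsilon\quad\mbox{is likely, if the row parameter is }x>x_0 .
\end{equation}

\emph{Proof of (a).} We show that $(G+n)/N$ is likely to be within any fixed distance of $\beta_-$. The claim then follows from the Poisson form of $\chi$. The upper bound is (\ref{rains}) with $x',x$ near $x_0$.

For the lower bound, let the first $\lfloor\varepsilon N\rfloor$ columns have ${\bf a}_l=1$. Let $G^1$ be the sum of $g_{l0}$ over these columns, and let $\tilde G$ be $G^{\rm row}$ for the array without them. Then $G^{\rm row}\le G^1+\max(G,\tilde G)$. Deleting the columns changes $h$ to $\tilde h=h-\varepsilon x/(1-x)$. Choose the row parameter $x>x_0$ so close to $x_0$ that $\tilde h'(x)<0$.

By (\ref{rains}) with a slightly larger column parameter, it is likely that $\tilde G\le N(\tilde h(x)-z-2c)$, and hence that $G^1+\tilde G\le N(h(x)-z-c)$. By (\ref{row}) the maximum is then attained by $G$. So $G\ge G^{\rm row}-G^1\ge N(\beta_--z-C\varepsilon)$.

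\emph{Upper bounds in (b) and (c).} Let $\bar\lambda=(\lambda_2,\lambda_3,\dots)$. The branching and Pieri rules give, for $\xi>L$,
\begin{equation}\label{verma}
\xi^{-\lambda_1}s_\lambda(\xi,\eta)\prod_k(1-\eta_k/\xi)=s_{\bar\lambda}(\eta)\,\Pr(\nu_1\le\lambda_1).
\end{equation}
Here we take a random tableau of shape $\bar\lambda$, weighted by its monomial in $\eta$. We insert a weakly increasing word whose letters $k$ have independent geometric multiplicities with parameters $\eta_k/\xi$, and $\nu$ is the resulting shape. As $\nu_1$ increases with the multiplicities, (\ref{verma}) is nondecreasing in $\xi$. It is at most $s_{\bar\lambda}(\eta)$.

For $x\le\xi$ the Chernoff bound is $\chi(h_1)\le(x/\xi)^{h_1}e^{N\beta(\xi/x-1)}$. Therefore
\begin{equation}\label{Q}
Q\le e^{N\beta(\xi/x-1)}x^{n-1}\sum_sT_sx^s,\qquad T_s=\prod_ke^{-NV(\eta_k)}\sum_{\lambda_1=s}s_\lambda({\bf a})s_{\bar\lambda}(\eta).
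\end{equation}
The last sum is the coefficient of $x^s$ in $\sum_{\lambda_1\le s}s_\lambda({\bf a})s_\lambda(x,\eta)$. By RSK with $x'=x$, this means
\[
T_sx^s=e^{NV(x)}\,\Pr(G^{\rm row}=G^0=s).
\]
This proves (c). The bound in (b) for $\xi\le r$ follows from $\chi\le1$. For $\xi>r$ choose $x$ as in (\ref{Ob}). By (\ref{Q}) it suffices to show that $\tau_s=T_sx^s/\Phi(x)$ satisfies $\sum_s\tau_s\le N^C$, locally uniformly in $x>x_0$.

Given the row $k=0$, the events $G^{\rm row}=G^0$ and $G^{\rm col}\le s_0$ are decreasing in the other variables. If $G^0\ge s_0$, they jointly imply $G^*=G^0$, an event of probability $\prod(1-\eta_k/x)$. Harris' inequality gives
\[
\sum_{s\ge s_0}\tau_s\le1/\Pr(G^{\rm col}\le s_0)\le2 .
\]
By (\ref{verma}), $\tau_s\ge\Pr(G^{\rm row}=s)$. So (\ref{row}) provides an $s_1\ge s_0+c_0N/2$ with $\tau_{s_1}\ge1/(CN)$.

By Gessel's identity \cite{Ge}, $T_s$ is a constant times the $s\times s$ Toeplitz determinant $\det[\varphi_{i-j+1}]$, where $\sum\varphi_iv^i=\prod(1+{\bf a}_lv)\prod(1+\eta_k/v)$. All minors of the matrix $(\varphi_{i-j})$ are nonnegative. The Desnanot--Jacobi identity then gives $T_{s+1}T_{s-1}\le T_s^2$. Extrapolating the concave sequence $\log\tau_s$ from $s_0$ and $s_1$, we get $\tau_s\le N^C$ for $s<s_0$, as required.

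\emph{Lower bound in (b).} With the same $x$, the monotonicity of (\ref{verma}) gives
\[
Q\ge x^{n-1}\Phi(x)\,\E\big[(\xi/x)^{h_1}\chi_\lambda\big],
\]
where $\lambda$ has the weight $s_\lambda({\bf a})s_\lambda(x,\eta)$. By (\ref{row}), $h_1/N\to h(x)=\beta\xi/x$. By interlacing, $\lambda_2$ is stochastically at most $G$, so $\prod_{i\ge2}\chi(h_i)\to1$. Stirling's formula gives $(\xi/x)^{h_1}\chi(h_1)=e^{N(\beta(\xi/x-1)+o(1))}$, and (b) follows.
\end{proof}

\section{PROOF OF THE THEOREM}

Fix $x_+<\ell<L<x_0$ and put $M_\beta(L)=\E[\Lambda_\beta;\,\xi_1\le L]$. By Lemmas \ref{LLN} and \ref{schur}(a),
\begin{equation}\label{MH}
\frac{M_\beta(L)}{H_L}=1+O(e^{-cN})\ \ (\beta>\beta_-),\qquad \frac{M_\beta(L)}{H_L}=O(e^{-cN})\ \ (\beta<\beta_-),
\end{equation}
and the same holds at $\ell$. For the weight $\Lambda_\beta$, the density in Lemma \ref{TN} is $\varrho_\ell(\xi)=H_\ell\la Q\ra_\xi$.

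(i) Let $\beta_-<\beta<\beta_+$. Integrating (\ref{one}) gives
\[
0\le\log\frac{Z_N}{M_\beta(L)}\le2\int_L^\infty\la Q\ra_\xi\,d\xi .
\]
Since $\beta<1/t$, we can choose $x<1$ and $y_1<1/t$ with $\beta/x<y_1$. By Lemma \ref{schur}(c) and the last part of Lemma \ref{out}, the integral beyond a large fixed point is $O(e^{-cN})$. On the remaining interval the atypical configurations are negligible, since $Q\le e^{CN}$. Lemmas \ref{out} and \ref{schur}(b) then give
\[
\la Q\ra_\xi\le\exp N\big(I_\beta(\ell)-I_\beta(\xi)+o(1)\big).
\]
The function $I_\beta$ is positive and tends to infinity, so its infimum on $[L,\infty)$ is positive. Choose $\ell$ so close to $x_+$ that $I_\beta(\ell)$ is smaller. Together with (\ref{MH}) this yields
\begin{equation}\label{main}
Z_N(t,R)=H_L\,\big(1+O(e^{-cN})\big),
\end{equation}
and Lemma \ref{genus} proves (i).

(ii) Let $\beta<\beta_-<\beta'<\beta_+$. Then $Z_N\le M_\beta(L)+\E[\Lambda_{\beta'};\,\xi_1>L]$. Both terms are $O(e^{-cN})H_L$, the first by (\ref{MH}) and the second by the proof of (i). Since $\log H_L=N^2F_0+O(1)$, this proves (ii).

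(iii) Let $\beta>\beta_+$ and choose $\xi>r$ with $I_\beta(\xi)<0$. The lower bounds in Lemmas \ref{out} and \ref{schur}(b) give
\[
\la Q\ra_\xi\ge\exp N\big(-I_\beta(\xi)-C(\ell-x_+)-o(1)\big).
\]
For $\ell$ close to $x_+$ this grows exponentially at every point of a small interval around $\xi$. As $Z_N\ge H_\ell\int\la Q\ra_\xi\,d\xi$, Fatou's lemma and Lemma \ref{genus} prove (iii). \qed

\section{THE COLORING MODEL}

We return to $V=-p\log(1-x)$ and $\tilde V=-q\log(1-y)$, and write $(p_1,p_2,p_3)=(p,q,z)$. Let $U_i$ be the series in $t$ without constant term defined by
\[
tp_i=U_i(U_0+U_i),\qquad U_0=1-U_1-U_2-U_3 .
\]
The formula of Arqu\`es (see \cite{GW}, Proposition 1) states that $f:=tF_0'=U_0U_1U_2U_3/t^2$.

To locate $t_c$, use the parameter $\omega=t/U_0^2$ and put $r_i=\sqrt{1+4p_i\omega}=1+2U_i/U_0$. Then $2/U_0=\sum r_i-1$ and $f=\prod(r_i-1)/(8\omega^2)$, so
\[
\frac{d\log f}{d\log\omega}=\frac1{U_0}\frac{d\log t}{d\log\omega}=\frac12\Big(\sum_i\frac1{r_i}-1\Big).
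\]
Thus $t$ increases with $\omega$ until $\sum1/r_i=1$, where $tf'/f=1/U_0$ has a square root singularity. By Pringsheim's theorem this point is $t_c$.

Define $\kappa_i>0$ by $U_1=\kappa_2\kappa_3$, $U_2=\kappa_1\kappa_3$, $U_3=\kappa_1\kappa_2$, and put $\delta=\kappa_1\kappa_2\kappa_3/t$. Clearing denominators shows that
\begin{equation}\label{pos}
\sum_i\frac1{r_i}\ge1\iff U_0^2\ge4U_1U_2U_3\iff\sum_i\frac{1-\kappa_i}{1+\kappa_i}\ge1 .
\end{equation}
The parameters $(u_1,u_2,u_3,\delta)$ of \cite{BR} are our $(\kappa_1,\kappa_2,1/\kappa_3,\delta)$. The last inequality is therefore their constraint $T_1+T_2-T_3-1\ge0$. It holds for all $t<t_c$ and becomes an equality exactly at $t_c$. So it excludes no part of the domain of convergence of the planar series.

Finally we compute $R_-$. With $c=xY(x)-z$ and $f=pq\,u(1)$, equation (\ref{WH}) becomes
\[
(c+p)x+\frac{t(c+q)(c+z)}x=c+t\big[(c+z)(c+p+q)+pq+f\big].
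\]
Put $c=\delta(v+1/v+\kappa_1+\kappa_2+\kappa_3)$, so that $c+p_i=\delta(1+\kappa_iv)(1+\kappa_i/v)/\kappa_i$. The two roots are
\[
(c+p)x=\delta v\prod_i(1+\kappa_i/v)
\]
and the same expression with $v$ replaced by $1/v$. They are real analytic in $c$ for $v>1$, and they are not real when $c$ is just below its value at $v=1$. On $(x_0,1)$ the variable $x$ is a real function of $c$, singular at the minimum $c=\beta_--z$. That minimum is therefore at $v=1$. This gives $R_-^2=\kappa_1\kappa_2(1+\kappa_3)^2$, that is,
\[
R_-(t)=\sqrt{U_3}+\sqrt{U_1U_2}.
\]
For positive integers $Np$, $Nq$, $Nz$ and every $t<t_c$, the normal matrix integral of \cite{BR} over a slightly larger disc counts three-colored triangulations in every genus.

\end{document}
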